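\documentclass[reqno,11pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{rmk}[theorem]{Remark}

\title[Molecular states and unique continuation]{Molecular states and unique continuation on supercritical random geometric graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study eigenfunctions of the normalized Laplace operator of random geometric graphs in the thermodynamic regime, in dimension $m\geq2$ and above the percolation threshold. For eigenvalues outside a deterministic finite set we prove two results. In the Euclidean Poisson model, eigenfunctions with finite connected support are exponentially rare in the diameter of the support. On the flat torus, with high probability, every eigenfunction that vanishes on a ball of logarithmic radius splits into eigenfunctions with supports of logarithmic diameter. As a consequence, the atoms of the limiting spectral measure in $(0,\varepsilon]$ have total mass $\exp(-\varepsilon^{-1/3+o(1)})$ as $\varepsilon\to0$, just as below the threshold, while the continuous part has mass at least $c\,\varepsilon^{m/2}$ there.
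\end{abstract}
\maketitle

\section{Introduction}

\subsection{The spectrum of a random geometric graph}
Let $(M,g)$ be a compact Riemannian manifold of volume one and dimension $m\geq2$, and fix $\alpha>0$. The random geometric graph $\Gamma_n$ in the \emph{thermodynamic regime} has $n$ independent uniform points of $M$ as vertices. Two of them are adjacent when the balls of radius $\alpha n^{-1/m}$ around them meet. We measure all lengths in units of $2\alpha n^{-1/m}$. Seen from a typical vertex, $\Gamma_n$ then converges to the graph $\Gamma$ whose vertices form a Poisson process $P\subset\R^m$ of intensity $\rho:=(2\alpha)^m$, and whose edges join points at distance at most one. There is a threshold $\alpha_c\in(0,\infty)$ such that almost surely $\Gamma$ has an infinite component if $\alpha>\alpha_c$, and has none if $\alpha<\alpha_c$ \cite{Penrose}.

Let $\hat L=I-D^{-1/2}AD^{-1/2}$ be the normalized Laplace operator, where $A$ and $D$ are the adjacency and degree matrices. At an isolated vertex $x$ we set $A_{xx}=D_{xx}=1$. The diagonal entries of a power of $\hat L$ are bounded local functions of the graph. Hence the expected empirical spectral measure of $\Gamma_n$ converges weakly to the measure
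\begin{equation}\label{eq:mu}
\mu(I):=\frac1\rho\,\EE\sum_{x\in P\cap[0,1]^m}\langle\delta_x,\mathbf 1_I(\hat L)\delta_x\rangle,\qquad I\subset[0,2],
\end{equation}
where $\hat L$ now acts on $\ell^2(P)$.

Lerario and Mulas \cite{LM} approach this limit by counting connected components according to their type, and they point out that it is poorly understood. Each finite component produces atoms of $\mu$. For $\alpha>\alpha_c$ the infinite component produces atoms too: for instance, two leaves with a common neighbour carry an eigenfunction which vanishes elsewhere. In fact all atoms come from finitely supported eigenfunctions (Lemma \ref{lem:atoms}). So these functions, rather than the components, are the objects to be counted.

\subsection{Molecular states}
We borrow the following name from the literature on quantum percolation \cite{KE,CCFST}.

\begin{definition}
A \emph{molecular state} is an eigenfunction of $\hat L$ whose support is finite and connected, in the sense that it cannot be split into two nonempty sets at distance greater than $2$.
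\end{definition}

Every finitely supported eigenfunction is a sum of molecular states with the same eigenvalue and disjoint supports. A finite component is confined by the absence of edges, and percolation theory tells us how unlikely this is. A molecular state can instead be confined by cancellation, in a region where the graph is well connected. Our main result is that, apart from finitely many eigenvalues, this second mechanism obeys the same tail bounds as the first.

\begin{theorem}\label{thm:molecular}
Let $m\geq2$ and $\alpha>\alpha_c$. There are a finite set $\mathcal E\subset[0,2]$ and constants $c,C>0$, depending only on $m$ and $\alpha$, with the following property. Let $\mathcal M$ be the set of molecular states of $\Gamma$ whose eigenvalue is not in $\mathcal E$ and whose support meets $[0,1]^m$. Then for all $k\geq1$
\begin{align*}
\PP\{\diam(\supp u)\geq k\text{ for some }u\in\mathcal M\}&\leq Ce^{-ck},\\
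\PP\{\#\supp u\geq k\text{ for some }u\in\mathcal M\}&\leq Ce^{-ck^{(m-1)/m}}.
\end{align*}
\end{theorem}

The bounds hold for all eigenvalues outside $\mathcal E$ simultaneously. In particular, almost surely each vertex meets molecular states of only finitely many eigenvalues. The first bound is optimal up to the constants, as one sees from components which are long paths. The exponent in the second is the one that governs the size of finite components \cite[Chapter 10]{Penrose}.

\subsection{Unique continuation}
An eigenfunction on a connected manifold cannot vanish on a ball. On percolation graphs this principle fails because of molecular states \cite{PTV}. On the torus we show that, outside $\mathcal E$ and above the logarithmic scale, it fails for no other reason.

\begin{theorem}\label{thm:uc}
Let $m\geq2$ and $\alpha>\alpha_c$, let $M$ be the flat torus $\R^m/\Z^m$, and let $\mathcal E$ be as in Theorem \ref{thm:molecular}. There is $C>0$ such that for large $n$ the following holds with probability at least $1-1/n$. If an eigenfunction of $\Gamma_n$ with eigenvalue outside $\mathcal E$ vanishes on some ball of radius $C\log n$, then it is a sum of molecular states of diameter at most $C\log n$.
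\end{theorem}

\subsection{The limit measure near zero}
Write $\mu=\mu_{\mathrm{at}}+\mu_{\mathrm c}$ for the decomposition into an atomic and a continuous part. Theorem \ref{thm:molecular} separates the two at the bottom of the spectrum.

\begin{theorem}\label{thm:edge}
Let $m\geq2$ and $\alpha\neq\alpha_c$. There are $c,C>0$ such that for all small $\varepsilon>0$
\[
\exp\Bigl(-C\varepsilon^{-1/3}\log\tfrac1\varepsilon\Bigr)\leq\mu_{\mathrm{at}}\bigl((0,\varepsilon]\bigr)\leq\exp\Bigl(-c\bigl(\varepsilon\log\tfrac1\varepsilon\bigr)^{-1/3}\Bigr).
\]
If $\alpha>\alpha_c$, then moreover $\mu_{\mathrm c}((0,\varepsilon])\geq c\,\varepsilon^{m/2}$.
\end{theorem}

Thus the atoms have a Lifshitz tail with exponent $1/3$ on both sides of the threshold.

\begin{rmk}
In \cite[Section 7]{LM} the limit is identified with a purely atomic measure for every $\alpha$. Theorem \ref{thm:edge} shows that this identification fails for $\alpha>\alpha_c$. The tail bound in \cite[Lemma 7.2]{LM} is not uniform in $n$ when there is a giant component.
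\end{rmk}

\begin{rmk}[Related work on percolation]
Molecular states on lattices go back to \cite{KE,CCFST}. Their relation to the atoms of the density of states is established in \cite{KLS,Veselic}. The closest earlier result is due to Bordenave, Sen and Vir\'ag \cite{BSV}: for supercritical bond percolation on $\Z^2$, the atoms do not exhaust the density of states. Knowles and Polzer \cite{KP} estimate the atomic and continuous parts for randomly sprinkled graphs. For the combinatorial Laplacian of bond percolation, the whole density of states has Lifshitz exponent $1/2$ below the threshold \cite{KM} and a power law with exponent $m/2$ above it \cite{MS}. Ding and Smart \cite{DS} prove a unique continuation principle on the full lattice $\Z^2$ with a random potential. We know of no earlier tail bound for the size of molecular states that covers a whole supercritical phase.
\end{rmk}

\begin{rmk}[Related work on random geometric graphs]
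The limit of the adjacency spectrum is due to Bordenave \cite{Bordenave}, and its Gaussian fluctuations to Hirsch, Nam and Otto \cite{HNO}. Atoms caused by small symmetric motifs, and the localization of eigenvectors, are studied in \cite{NGB,SD}, largely by numerical methods. Our theorems concern exact vanishing. They do not address localization in the sense of decay, or absolute continuity of $\mu_{\mathrm c}$. We do not know whether $\mathcal E$ can be taken to be empty.
\end{rmk}

\subsection{The idea of the proof}
The graph $\Gamma$ contains rare finite subgraphs that are attached to the rest at a single vertex, which we call a \emph{port}. Each acts on its port as a random potential. We construct a family of them for which the atoms of this potential are smaller than any prescribed power of the density of ports. Although ports are rare, a solution of the eigenvalue equation which vanishes at all nearby ports must vanish. From this and Green's identity we show that, if the support of an eigenfunction has a boundary of size $N$, then the potentials at $cN$ ports are determined by the rest of the graph. This is unlikely enough to pay for the choice of the boundary, the ports and the eigenvalue.

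All local computations treat the eigenvalue as an indeterminate. The set $\mathcal E$ consists of the values at which one of them degenerates.

\subsection*{Structure of the paper}
Section \ref{sec:prelim} collects notation and tools from percolation. Ports are constructed in Section \ref{sec:pockets}, and in Section \ref{sec:screening} we show that they detect all solutions. In Section \ref{sec:frontier} we prove Theorems \ref{thm:molecular} and \ref{thm:uc}, and in Section \ref{sec:measure} we prove Theorem \ref{thm:edge}.

\section{Geometric graphs and percolation}\label{sec:prelim}

Until Section \ref{sec:measure} we assume $\alpha>\alpha_c$. The letters $c,C$ denote positive constants that depend only on $m$ and $\alpha$.

\subsection{The eigenvalue as an indeterminate}
Let $\K:=\mathbb Q(z)$ and $Q=Q(z):=zD-A$. Then $\hat L\psi=\lambda\psi$ if and only if $u=D^{-1/2}\psi$ solves $Q(1-\lambda)u=0$. Since $u$ and $\psi$ have the same support, we work with $u$. For a finite set $U$ of vertices, $Q_U$ is the principal submatrix of $Q$, with degrees taken in the whole graph. It is invertible over $\K$.

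Expanding $Q_U^{-1}$ in powers of $1/z$, we find for $x,y$ at graph distance $d$ inside $U$ that
\begin{equation}\label{eq:green}
Q_U^{-1}(x,y)=\omega(x,y)\,z^{-1-d}+O(z^{-2-d}),\qquad \omega(x,y):=\sum_\gamma\prod_{v\in\gamma}\frac1{D_{vv}}>0,
\end{equation}
where $\gamma$ runs over the shortest paths from $x$ to $y$ in $U$. The entry is zero if there is no such path. The notation $O(z^k)$ always refers to the degree of a rational function.

\subsection{Lattice animals}
We identify a tiling of $\R^m$ by translates of a box with $\Z^m$. Two sites are \emph{adjacent} if their distance in the maximum norm is one, and connectedness refers to this relation. At most $C^N$ connected sets of $N$ sites contain a given site.

\begin{lem}\label{lem:peierls}
For every $r$ there is $p>0$ with the following property. Suppose that each site is bad with probability at most $p$, and that these events are independent for any family of sites at mutual distance greater than $r$. Then with probability at least $1-e^{-N}$, every connected set of $N$ sites containing a given site has fewer than $N/2$ bad sites.
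\end{lem}
\begin{proof}
Among $N/2$ sites, at least $N/(2(r+1)^m)$ are congruent modulo $r+1$. So the probability of failure is at most $(2C)^Np^{N/(2(r+1)^m)}$.
\end{proof}

The next lemma and its proof follow Tim\'ar \cite{Timar}.

\begin{lem}\label{lem:boundary}
Let $\mathcal O\subset\Z^m$ be connected and let $\mathcal K$ be a component of its complement. Then the set $\partial\mathcal K$ of sites of $\mathcal K$ adjacent to $\mathcal O$ is connected.
\end{lem}
\begin{proof}
Suppose that it splits into nonempty parts $\partial_1,\partial_2$ with no edge between them. A cycle that enters $\mathcal K$ from $\mathcal O$ through $\partial_1$ and returns through $\partial_2$ contains exactly one edge between $\mathcal O$ and $\partial_1$. But every triangle contains an even number of such edges, and triangles generate all cycles modulo $2$.
\end{proof}

\subsection{The supercritical phase}
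We use the following theorem of Penrose and Pisztora \cite{PP}, see also \cite[Chapter 10]{Penrose}. Fix $\vartheta\in(0,1/2)$. Except with probability exponentially small in $s$, the subgraph of $\Gamma$ in a cube of side $s$ has a component that comes within distance one of every face, and no other component of diameter greater than $\vartheta s$.

Call a vertex \emph{$s$-long} if its component in $\Gamma$ has Euclidean diameter at least $s$. This is determined by the points within distance $s+1$ of it. Let $\mathcal U(x,s)$ be the event that
\begin{itemize}
\item $B(x,ms)$ contains an $s$-long vertex, and
\item any two $s$-long vertices in $B(x,10ms)$ are joined by a path in $B(x,20m^2s)$.
\end{itemize}
Applying the theorem to cubes of side $s+2$ and $22ms$ gives
\begin{equation}\label{eq:unique}
\PP\,\mathcal U(x,s)\geq1-Ce^{-cs}.
\end{equation}
The following is the continuum form of a theorem of Antal and Pisztora \cite{AP}, with the same argument.

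\begin{lem}\label{lem:chemical}
With probability at least $1-Ce^{-ck}$, any two vertices of $B(0,k)$ in the same component are at graph distance at most $Ck$.
\end{lem}
\begin{proof}
Tile $\R^m$ by cubes of large constant side $s$, and call a cube bad if $\mathcal U(\cdot,s)$ fails at its centre. For each pair of cubes meeting $B(0,k)$, fix a connected set $\mathcal O_0$ containing both, with $k\leq\#\mathcal O_0\leq Ck$. Let $\mathcal O$ be its union with all bad cubes joined to it through bad cubes. By Lemma \ref{lem:peierls}, with the required probability $\#\mathcal O\leq2\#\mathcal O_0$ for all pairs.

Consider a path between vertices in the two cubes. We may assume that its vertices are $s$-long, since otherwise it stays in a ball of radius $s$. Each excursion of the path outside $\mathcal O$ begins and ends in the same set $\partial\mathcal K$. This set is connected and has no bad cube, so the excursion can be replaced by a path within bounded distance of $\mathcal O$. A shortest path in this neighbourhood of $\mathcal O$ has at most two vertices in any set of diameter one, and so has length at most $Ck$.
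\end{proof}

\section{Pockets and their ports}\label{sec:pockets}

\subsection{Switches}
Our source of randomness is the following local pattern.

\begin{definition}
A point $j\in10\Z^m$ is a \emph{switch} if $B(j,3)\setminus B(j,\frac1{10})$ contains exactly three points of $P$, one within distance $\frac1{100}$ of each of $j+0.8e_1$, $j+1.6e_1$ and $j+2.4e_1$. The second of them is the \emph{anchor} $x_j$. The \emph{core} of the switch is $B(j,\frac1{10})$, and its \emph{state} $\nu_j$ is the number of points in the core.
\end{definition}

The first point and the core form a clique, attached to the rest of $\Gamma$ by a single edge to the anchor. Given all the points outside the cores of switches, the states are independent Poisson variables with the same mean.

\begin{lem}\label{lem:chain}
There is $C_0$ such that, for $t\geq b$ and $b$ large, any translate of $[0,t]\times[0,b]^{m-1}$ has the following property with probability at least $1-Cte^{-cb}$. It contains the balls $B(j,3)$ of a sequence of switches whose first and last anchors are within distance $C_0$ of its two ends, and whose consecutive anchors are joined inside the box by paths of length at most $C_0$.
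\end{lem}
\begin{proof}
With positive probability, the graph on $P\setminus B(0,4)$ has an infinite component meeting $B(0,5)$. Prescribing the points in $B(0,3)$ and adding a fine net to $B(0,5)\setminus B(0,3)$, we see that with positive probability $0$ is a switch in an infinite component.

Tile $\R^m$ by cubes of side $s\in10\mathbb N$. Call a cube with centre $x$ good if it contains an $s$-long anchor, $\mathcal U(x,s)$ holds, and $B(x,20m^2s)$ contains at most $s^{m+1}$ points. By the ergodic theorem and \eqref{eq:unique}, Lemma \ref{lem:peierls} applies for a large constant $s$. Consider a planar rectangle of cubes that runs along the box, at distance about $21m^2s$ from its boundary. A lengthwise crossing by good cubes gives the required sequence. If there is none, a connected set of at least $cb$ bad cubes crosses the rectangle in the other direction.
\end{proof}

\subsection{Pockets}
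Let $\sigma$ be a large integer. It will be fixed in Section \ref{sec:frontier}, and until then constants do not depend on it. Set
\[
a:=\sigma^m,\qquad\Lambda:=a^{m+2},\qquad H:=\sigma a^{m-2}\Lambda,\qquad\theta:=\Lambda^{-2},\qquad\theta':=\theta^{2m},
\]
and, for constants $c_1>0$ and $C_1\geq1$ to be chosen below,
\begin{equation}\label{eq:etadelta}
\eta:=e^{-C_1H},\qquad\delta:=\sigma^{-c_1H}.
\end{equation}
Note that $\delta$ is smaller than any fixed power of $\eta$ when $\sigma$ is large.

Tile $\R^m$ by translates of $[0,\Lambda]\times[-a,a]^{m-1}$, called \emph{cells}. For a cell $T$, let $T^t$ be its open $t$-neighbourhood. The area of $\partial T^{10}$ is of order $H/\sigma$. Fix a maximal $\theta$-separated subset $\mathcal N$ of $\partial T^{10}$. The \emph{rim}, the \emph{fringe} and the \emph{pendant} of $T$ are the sets of points of $P$ in $T^{11}\setminus T^{10}$, in $T^{10}\setminus T^{9.8}$ and in $T^{9.2}$, respectively.

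\begin{definition}
The fringe is \emph{admissible} if it is nonempty, its points lie within distance $\theta'$ of distinct points of $\mathcal N$, and no nonzero function on the rim sums to zero over the rim neighbours of every fringe point. The cell is \emph{regular} if no rim point lies in $T^{10+\theta}$ and if, given the rim, the fringe is admissible with probability at least $e^{-H}$.
\end{definition}

Regularity depends only on the rim. By the switches of $T$ we mean those with $B(j,3)\subset T$.

\begin{definition}
A regular cell $T$ with admissible fringe and pendant $W$ is a \emph{pocket} if the following hold.
\begin{enumerate}
\item[(P1)] There is no point of $P$ in $T^{9.8}\setminus T^{9.2}$, and every point of $\partial T^{8.5}$ is within distance $\frac1{10}$ of $P$.
\item[(P2)] Exactly one edge leaves $W$. It joins a vertex $r\in W$, the \emph{root}, to a fringe point $p$, the \emph{port}. We call $\tau_p:=Q_W^{-1}(r,r)\in\K$ the \emph{response}.
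\item[(P3)] At most $\Lambda^3$ points of $W$ lie outside the cores of the switches of $T$, and each of these switches has state at most $\Lambda^3$.
\item[(P4)] If the states of the switches of $T$ are resampled independently, conditioned to be at most $\Lambda^3$, then $\tau_p$ takes no value with probability greater than $\delta$.
\end{enumerate}
\end{definition}

The pendant of a pocket has at most $\Lambda^6$ points. Only the bound in (P3) involves the states. Hence, given that $T$ is a pocket and given all points outside the cores of its switches, the states have exactly the law described in (P4).

\begin{prop}\label{prop:pockets}
For suitable $c_1,C_1$ and all large $\sigma$, the following hold.
\begin{enumerate}
\item Two adjacent cells are never both pockets.
\item A cell is regular with probability $1-o(1)$ as $\sigma\to\infty$.
\item Given a regular rim, the cell is a pocket with probability at least $\eta$. Given in addition an admissible fringe and a point $p$ of it, the cell is a pocket with port $p$ with probability at least $\eta$.
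\end{enumerate}
\end{prop}

\subsection{Proof of Proposition \ref{prop:pockets}}
\subsubsection{The outer layers}
If $T'$ is adjacent to $T$, the connected surface $\partial T^{8.5}$ contains a point at distance $9.5$ from $T'$. So (P1) cannot hold for both cells, which proves (1).

For (2), note that $\theta H\to0$. With probability $1-o(1)$:
\begin{itemize}
\item the rim is nonempty and has at most $CH/\sigma$ points, all in $T^{11-2\theta}\setminus T^{10+\theta}$;
\item no distance from a rim point to a point of $\mathcal N$ lies in $[1-\theta',1+\theta']$.
\end{itemize}
Any two points of $\mathcal N$ are joined by steps in $\mathcal N$ of length at most $3\theta$. So for each $y\in T^{11-2\theta}\setminus T^{10}$ we can choose $y^+,y^-\in\mathcal N$, depending only on $y$, with $|y^+-y^-|\leq3\theta$ and $|y^+-y|\leq1<|y^--y|$. The symmetric difference of $B(y^+,1)$ and $B(y^-,1)$ has volume at most $C\theta$. By the Mecke formula, with probability $1-o(1)$ it contains no point of $P$ other than $y$, for every rim point $y$.

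Now take a fringe with one point within distance $\theta'$ of each of the net points $y^\pm$. It is admissible, because the sums at $y^+$ and $y^-$ differ by the value at $y$. Such a fringe has probability at least $\exp(-C(H/\sigma)\log\sigma)\geq e^{-H}$. This proves (2).

\subsubsection{Construction of the pendant}
Fix a regular rim, an admissible fringe and a fringe point $p$. To prove (3), it suffices to show that $T$ is a pocket with port $p$ with probability at least $e^{-CH}$. We shall lay wires of total length of order $H$ through an otherwise typical configuration. Each unit of wire will extract about $\log\sigma$ bits from the switches around it.

Choose coordinates so that $T=[0,\Lambda]\times[-a,a]^{m-1}$. If a path with $k$ steps has its ends at distance at least $(1-2\kappa)k$, then at least half of its steps have length at least $1-4\kappa$. The expected number of such self-avoiding paths in $T$ is at most $\vol(T)\,C^k\kappa^{k/2}$. So we can fix a constant $\kappa\in(0,\frac1{100})$ such that, with probability $1-o(1)$,
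\begin{equation}\label{eq:slow}
\begin{gathered}
\text{every self-avoiding path in $P\cap T$ with $k\geq\sqrt\sigma$ steps}\\
\text{has its ends at distance at most $(1-2\kappa)k$.}
\end{gathered}
\end{equation}

Put $\Lambda_0:=a^{m+1}$, $b:=\lfloor\sigma^{1/(4m)}\rfloor$ and $\mathcal Y:=\sigma\Z^{m-1}\cap[-a/2,a/2]^{m-1}$, so that $\Lambda\cdot\#\mathcal Y$ is of order $H$. The \emph{wire} with index $y\in\mathcal Y$ consists of the points
\[
\xi_{y,i}:=\bigl((1-\kappa)i,\ \min(1,i/\Lambda_0)\,y\bigr),\qquad0\leq i\leq\Lambda.
\]
The wires fan out from the origin and then run parallel. We call $\xi_{y,i}$ a \emph{base} if $\sigma$ divides $i$ and $4\Lambda_0\leq i\leq\Lambda/2$. To each base $\xi$ we associate the $b$ boxes
\[
\xi+[0,\sigma/4]\times[5+kb,\,5+(k+1)b]\times[0,b]^{m-2},\qquad0\leq k<b.
\]
With probability $1-o(1)$, all these boxes have the property of Lemma \ref{lem:chain}, \eqref{eq:slow} holds, and $T$ contains at most $\Lambda^3/2$ points.

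Starting from such a configuration, keep the points of $T$ that have first coordinate at least $3\Lambda_0$ and distance greater than $2$ from the lines $\R\times\{y\}$, $y\in\mathcal Y$. Delete all other points of $T^{9.8}$, and add the following.
\begin{enumerate}
\item[(a)] The wires.
\item[(b)] For each $y$, leaves $\xi_{y,i}+0.9e_2$ at the first $k_y$ even indices $i>\Lambda_0$. The numbers $k_y\leq\Lambda_0/2$ are chosen below.
\item[(c)] At each base $\xi$, a \emph{tap}. It consists of $\xi+0.9e_2$, $\xi+1.8e_2$, $\xi+2.7e_2$ and a maximal $\frac1{10}$-separated subset of $\xi+[0,C_0]\times[3,5+b^2]\times[0,b]^{m-2}$. A tap is connected and has at most $C\sigma^{1/4}$ points.
\item[(d)] A maximal $\frac1{20}$-separated subset of $\partial T^{8.5}$, linked to the origin by the points $-0.9ie_1$, $1\leq i\leq9$.
\item[(e)] The root $r=p^*-(1-2\theta')\mathbf n$, where $p^*\in\mathcal N$ is the net point next to $p$ and $\mathbf n$ is the outer normal of $T^{10}$ at $p^*$.
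\end{enumerate}
Each added point is placed uniformly in a small ball around its nominal position. The radius is $\kappa/10$ for wire points with $i>\Lambda_0$, and $\theta'$ for all others.

The cleared region has volume at most $CH$. There are at most $CH$ points of the first kind, all in the cleared region, and at most $CH\sigma^{-3/4}$ of the second kind. By the Mecke formula, on configurations with at most $\Lambda^3$ points the resulting law has density at most
\[
e^{CH}\,(C\Lambda^3/\theta'^m)^{CH\sigma^{-3/4}}\leq e^{C'H}
\]
with respect to the Poisson law. It therefore remains to show that the result is a pocket with port $p$.

Conditions (P1) and (P3) are clear. The ball of radius $10$ centred at $p^*-10\mathbf n$ lies in $T^{10}$. Hence every other $p'\in\mathcal N$ satisfies
\[
|p'-(p^*-\mathbf n)|^2\geq1+0.9\,|p'-p^*|^2\geq1+0.9\,\theta^2.
\]
Since $\theta'=o(\theta^2)$, the root is adjacent to $p$ and to no other point of the fringe or the rim. The other points of the pendant are too far inside to have such neighbours. This gives (P2).

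\subsubsection{Shortest paths in the pendant}
Every path in the pendant from $r$ into $T$ passes through the origin. Define the \emph{lag} of a path as its number of steps minus $(1-\kappa)^{-1}$ times its displacement in direction $e_1$, using nominal positions for wire points. Paths that stay on the wires have nonnegative lag.

Consider a self-avoiding path with $k\geq\sigma/2$ steps which starts at a base and has no interior vertex on a wire. It meets at most $Ck/\sigma$ taps, so it contains at most $Ck\sigma^{-3/4}$ added points. Apply \eqref{eq:slow} to the pieces between these points. The ends of the path are then at distance at most
\[
(1-2\kappa)k+Ck\sigma^{-1/4}\leq(1-\tfrac32\kappa)k,
\]
so its lag is at least $\kappa\sigma/5$. This has two consequences.

First, shortest paths from the origin to a wire point stay on the wires. In particular $\xi_{y,i}$ is at distance $i$ from the origin. Past the fan, all wires have the same degree sequence, except that each leaf raises one degree from $2$ to $3$. So for a base, in the notation of \eqref{eq:green},
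\[
\omega(r,\xi_{y,i})=\gamma_y\,(2/3)^{k_y}\,\gamma_i',
\]
where $\gamma_y$ is determined by the fan and $\gamma_i'$ does not depend on $y$. Having placed the fan, we choose the $k_y$ one after another so that any two of the numbers $\gamma_y(2/3)^{k_y}$ differ by a factor at least $e^{\sigma^2}$. This only requires $k_y\leq C\sigma^2\#\mathcal Y\leq\Lambda_0/2$.

Second, let $x$ be an anchor in a box of the base $\xi$, at graph distance at most $\kappa\sigma/20$ from $\xi$. The route from the origin to $x$ through $\xi$ has lag at most $3\kappa\sigma/20$. Hence all shortest paths from $r$ to $x$ pass through $\xi$, and
\begin{equation}\label{eq:amplitude}
\Lambda^{-3\sigma}\leq\frac{\omega(r,x)}{\omega(r,\xi)}\leq1.
\end{equation}
Indeed, the ratio is the probability that simple random walk from $x$ follows a shortest path to $\xi$.

Call the graph distance from $r$ to $x_j$ the \emph{level} of the switch $j$. In each box of $\xi$, the sequence from Lemma \ref{lem:chain} starts within graph distance $C\sigma^{1/4}$ of $\xi$ and ends at distance at least $\sigma/5$. So any $C_0$ consecutive integers in $[\kappa\sigma/40,\kappa\sigma/20]$ contain the distances from $\xi$ of at least $b$ of these anchors. The tap destroys at most $C\sigma^{1/4}$ switches. We can therefore select, for each base, $c\sigma$ different levels and at each of them a \emph{group} of at least $b/C_0$ switches satisfying \eqref{eq:amplitude}. There are at least $cH$ groups in total. Groups at the same level belong to bases $\xi_{y,i}$ with the same $i$ and different $y$.

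\subsubsection{The response}
Eliminating the clique of the switch $j$ by a Schur complement subtracts from the diagonal entry at $x_j$ a function $t_{\nu_j}\in\K$, where
\[
t_\nu=\frac1{(\nu+1)z}+O(z^{-2}).
\]
Let $G$ and $G'$ be the matrices $Q_W^{-1}$ for two families of states $(\nu_j)$ and $(\nu_j')$. The resolvent identity gives
\[
G(r,r)-G'(r,r)=\sum_j\bigl(t_{\nu_j}-t_{\nu'_j}\bigr)\,G(r,x_j)\,G'(r,x_j).
\]
The levels and the numbers $\omega_j:=\omega(r,x_j)$ do not depend on the states. Suppose that the two families give the same response and agree at all levels below $d$. By \eqref{eq:green} they then give the same value to
\begin{equation}\label{eq:levelsum}
\sum_{j\text{ of level }d}\frac{\omega_j^2}{\nu_j+1}.
\end{equation}

Fix a target value for the response, and condition on the states outside the groups. Reveal the groups by increasing level, and within a level by decreasing $\omega(r,\xi)$. When a group is about to be revealed, the target and the states already known prescribe the sum \eqref{eq:levelsum} at its level. Let $\omega_*$ be the least $\omega_j$ in the group. By \eqref{eq:amplitude} and the choice of the $k_y$, the later groups of this level contribute at most $\Lambda^{3+6\sigma}e^{-2\sigma^2}\omega_*^2\leq\omega_*^2/3$. So the contribution of the present group must fall in a prescribed interval of length $\omega_*^2/3$.

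Each term of this contribution falls in any interval of that length with probability at most $1-c$, since the states $0$ and $1$ give values $\omega_j^2/2$ apart. The Kolmogorov--Rogozin inequality \cite{Rogozin} says that a sum of $k$ independent variables with this property falls in any interval of the same length with probability at most $C/\sqrt k$. Hence the target is attained with probability at most $(C/\sqrt b)^{cH}\leq\sigma^{-c_1H}$. This proves (P4) and the proposition.\qed

\section{Screening}\label{sec:screening}

Let $w:=\eta^{-10}$, and note that $\Lambda\leq\log w$.

\begin{definition}
A point $x\in\R^m$ is \emph{screened} if the following holds. Whenever $u\colon P\to\K$ satisfies $Qu=0$ at all vertices of $B(x,w)$ and $u=0$ at all ports in $B(x,w)$, we have $u=0$ on $B(x,1)$.
\end{definition}

\begin{prop}\label{prop:screening}
For large $\sigma$, a given point is screened with probability at least $1-e^{-w^{1/20}}$.
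\end{prop}

\subsection{Proof of Proposition \ref{prop:screening}}
\subsubsection{Preliminaries}
The first lemma is a sampling argument of the kind introduced by Clarkson and Shor \cite{CS}. It plays the role that random pinning has in \cite{CEGHR}.

\begin{lem}\label{lem:pinning}
Let $V_0$ be a vector space of dimension at most $d$, with finitely many subspaces $K_i$, $i\in I$. Let $V_i$, $i\in I$, be independent random subspaces such that $\PP\{V\subset V_i\}\leq1-\eta$ for every fixed subspace $V\not\subset K_i$. Then
\[
\PP\Bigl\{\textstyle\bigcap_{j\in I}V_j\not\subset K_i\text{ for at least $N$ indices }i\Bigr\}\leq(\#I+1)^d\,e^{-\eta(N-d)}.
\]
\end{lem}
\begin{proof}
The intersection equals $V=\bigcap_{j\in I_0}V_j$ for some $I_0\subset I$ with $\#I_0\leq d$. Fix $I_0$ and condition on the subspaces indexed by it. On the event in question, at least $N-d$ other indices have $V\not\subset K_i$, and each of them must satisfy $V\subset V_i$.
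\end{proof}

Fix $x$ and a cell $T_0$ meeting $B(x,1)$. Let $U:=P\cap B(x,w)$ and $k_0:=\lfloor w/(10\Lambda)\rfloor$. We consider only cells at lattice distance at most $k_0+1$ from $T_0$. There are fewer than $w^m$ of them, and they lie in $B(x,w/2)$.

Fix a set $\mathcal B$ of $\beta\geq1$ cells, and one of the $2^m$ classes of cells modulo $2$. A cell of this class is \emph{free} if it is regular and is neither in $\mathcal B$ nor adjacent to it. The sets $T^{11}$ of the cells in one class are disjoint. Let
\[
V:=\{f\in\K^U:\ Q_Uf=0\text{ outside the cells of }\mathcal B,\ \ f=0\text{ at the ports of free cells}\}.
\]
A free cell $T$ is \emph{active} if some $f\in V$ does not vanish identically on $T^{11}$.

\begin{lem}\label{lem:active}
The probability that $\mathcal B$ contains at most $\beta w^{1/10}$ points and that there are more than $2\beta w^{2/3}$ active cells is at most $2e^{-\beta w^{1/5}}$.
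\end{lem}
\begin{proof}
Reveal the rims of the cells in our class, and then all points outside the sets $T^{10}$ of the free cells. The contents of these sets remain independent. The number $d\leq\beta w^{1/10}$ of points in $\mathcal B$ is now known.

\emph{Active pockets.} Reveal also which free cells are pockets, their fringes, and the contents of the other free cells. By Proposition \ref{prop:pockets}, the port of each free pocket is any given fringe point with probability at least $\eta$, independently over the pockets.

Delete the pendants of the free pockets. Let $V_0$ be the space of solutions of $Q_Uf=0$ outside $\mathcal B$ for the graph that remains. It has dimension $d$ and is determined by what we have revealed. A function in $V$ vanishes on each of these pendants $W$, because $Q_W$ is invertible. Also, the degree of a port plays no role for a function that vanishes there. So $V$ is the subspace of $V_0$ that vanishes at the ports of the free pockets.

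If $f\in V$ vanishes on the fringe of a free pocket, then the equations at the fringe points and admissibility show that $f$ vanishes on its rim. Hence $V$ does not vanish on the fringe of an active pocket. Apply Lemma \ref{lem:pinning}, where $K_T$ and $V_T$ are the subspaces vanishing on the fringe and at the port of $T$. It shows that there are at least $\beta w^{1/3}$ active pockets with probability at most
\[
w^{md}\exp\bigl(-w^{-1/10}(\beta w^{1/3}-d)\bigr)\leq e^{-\beta w^{1/5}}.
\]

\emph{The other active cells.} Return to the first conditioning. For each free cell, generate the content of $T^{10}$ from three independent objects: a content conditioned to make a pocket, a content conditioned not to, and a coin which chooses between them. The coin chooses the pocket with probability at least $\eta$. Condition on both contents for all free cells.

Fix a set $\mathcal X$ of fewer than $\beta w^{1/3}$ free cells. Form the graph that uses the first content on $\mathcal X$ and the second on all other free cells. Let $V_0'$ be its space of solutions outside $\mathcal B$, which again has dimension $d$. For free $T\notin\mathcal X$, let $K_T\subset V_0'$ be the subspace vanishing on $T^{11}$. Let $V_T:=K_T$ if the coin chooses the pocket, and $V_T:=V_0'$ otherwise.

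Suppose that $\mathcal X$ is the set of active pockets. A solution which vanishes on $T^{11}$ remains a solution, extended by zero, when the content of $T^{10}$ is changed. So $V$ embeds in $\bigcap_TV_T$, and $\bigcap_TV_T\not\subset K_{T'}$ for every active $T'\notin\mathcal X$. By Lemma \ref{lem:pinning} and a union bound over $\mathcal X$, the probability of having fewer than $\beta w^{1/3}$ active pockets and at least $\beta w^{2/3}$ other active cells is at most
\[
w^{m(\beta w^{1/3}+d)}\exp\bigl(-w^{-1/10}(\beta w^{2/3}-d)\bigr)\leq e^{-\beta w^{1/5}}.\qedhere
\]
\end{proof}

\subsubsection{Growth of the support}
With probability at least $1-e^{-w^{1/20}}$, the following hold for every choice of $T_0$.
\begin{enumerate}
\item Each cell under consideration contains at most $w^{1/10}$ points.
\item For every $\mathcal B$ and every class there are at most $2\beta w^{2/3}$ active cells.
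\item In every connected set of at least $k_0/2$ cells containing $T_0$, at least half are regular.
\end{enumerate}
Here (1) is a Poisson tail bound. Statement (2) follows from Lemma \ref{lem:active}, as there are at most $w^{m\beta}$ sets $\mathcal B$ of size $\beta$. Statement (3) follows from Lemma \ref{lem:peierls} and Proposition \ref{prop:pockets}.

Suppose that nevertheless some $u$ as in the definition of screening is nonzero on $T_0$. For $k\leq k_0$, consider the cells within lattice distance $k$ of $T_0$ on which $u$ does not vanish identically. Let $S_k$ be the component of $T_0$ in this set, and let $f_k$ be the restriction of $u$ to $S_k$, extended by zero.

If $(Qf_k)(v)\neq0$, then the closed neighbourhood of $v$ contains points of $\supp u$ both inside and outside $S_k$. Their cells are adjacent, so the inner one is at distance exactly $k$ from $T_0$. Thus $Qf_k$ is supported in the set $\mathcal B_k$ of cells that belong to $S_k\setminus S_{k-1}$ or are adjacent to it. Since $f_k\neq0$ and $Q_U$ is invertible, $\mathcal B_k$ is nonempty. Therefore
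\[
k\leq\#S_k\leq(2k+1)^m,
\]
and so some $k\in[k_0/2,k_0]$ satisfies $\#(S_k\setminus S_{k-1})\leq Ck_0^{-1}(\log k_0)\,\#S_k$. For this $k$ we have $\#S_k\geq w^{9/10}\#\mathcal B_k$.

By (3), one of the classes contains at least $c\,\#S_k$ cells of $S_k$ that are free for $\mathcal B=\mathcal B_k$. All of them are active, because $f_k\in V$. This contradicts (2).\qed

\section{The frontier of an eigenfunction}\label{sec:frontier}

Let $R:=w^{m+1}$ and $\ell:=w^{m+2}$. Tile $\R^m$ by cubes of side $\ell$, called \emph{blocks}. Given a function $u$ on the vertices, a block is \emph{empty} if $u$ vanishes on it, and \emph{occupied} otherwise. A block is a \emph{frontier block} if it and its neighbours include both an empty and an occupied block.

In the next theorem $G$ is either a ball of $\R^m$ or a torus $\R^m/L\Z^m$ carrying a Poisson process of intensity $\rho$, and $U$ is the set of vertices in $G$. In the first case we extend functions on $U$ by zero. In the second we lift the graph and the functions periodically to $\R^m$.

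\begin{theorem}\label{thm:frontier}
For a suitable $\sigma$ there is a finite set $\mathcal Z\subset\R$ with the following property. Let $B_0$ be a block and $N\geq1$. Suppose that the cube of side $(2N+10)\ell$ concentric with $B_0$ is contained in the ball $G$, or embeds in the torus $G$. Consider the event that, for some real $\zeta\notin\mathcal Z$ and some $u\in\ker Q_U(\zeta)$, the block $B_0$ lies in a connected set of $N$ frontier blocks. This event has probability at most $C\vol(G)e^{-N}$.
\end{theorem}

We prove this in Section \ref{sec:prooffrontier}. Theorems \ref{thm:molecular} and \ref{thm:uc} then follow, with
\[
\mathcal E:=\{1-\zeta:\zeta\in\mathcal Z\}\cap[0,2].
\]

\subsection{Proof of Theorem \ref{thm:frontier}}\label{sec:prooffrontier}
\subsubsection{Test functions}
For a block $B$, let $B^+$ be the concentric cube of side $5\ell$. Call $B$ \emph{good} if for every $x\in\frac1m\Z^m\cap B^+$ the point $x$ is screened, $\mathcal U(x,3w)$ holds, and $B(x,60m^2w)$ contains at most $R$ points. By Proposition \ref{prop:screening} and \eqref{eq:unique}, a block is good with probability $1-o(1)$ as $\sigma\to\infty$. The range of dependence, counted in blocks, is bounded independently of $\sigma$.

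For a set $Y$ of vertices define the alternating form
\[
\Omega_Y(f,g):=\sum_{p\in Y}\bigl((Qf)(p)\,g(p)-f(p)\,(Qg)(p)\bigr).
\]

\begin{lem}\label{lem:test}
For each large $\sigma$ there is a finite set $\mathcal Z$ with the following property. Let $\zeta\notin\mathcal Z$, let $u\in\ker Q_U(\zeta)$, and let $B$ be a good frontier block with $B^+$ inside the cube of Theorem \ref{thm:frontier}. Let $Y$ be the set of ports in $B^+$ at which $u\neq0$. Then there are real functions $f,g$ supported in $B^+$ such that, at $z=\zeta$, both $Qf$ and $Qg$ are supported on ports in $B^+$, and $\Omega_Y(f,g)\neq0$.
\end{lem}
\begin{proof}
We first work over $\K$. Let $y$ be a vertex of $B^+$, and let $x\in\frac1m\Z^m\cap B^+$ be within distance one of it. Since $x$ is screened, evaluation at $y$ is a linear combination of the conditions in the definition of screening. In other words, there is $h_y$ supported in $B(x,w)$ such that
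\begin{equation}\label{eq:dual}
Qh_y-\delta_y\ \text{ is supported on ports in }B(x,w).
\end{equation}
By Cramer's rule we may take the values of $h_y$ to be ratios of minors of size at most $R$, with entries that are integer polynomials of degree at most one. In particular $h_y=O(z^R)$.

Let $s\neq t$ be ports at graph distance at most $R$, lying within distance $Cw$ of $B$ or one of its neighbours. Put $U_0:=P\cap B(s,\ell/2)$. Let $f_0:=Q_{U_0}^{-1}\delta_s$ and $g_0:=Q_{U_0}^{-1}\delta_t$, extended by zero. Then $Qf_0=\delta_s+e$, where $e$ is supported just outside $U_0$. By \eqref{eq:green}, $e=O(z^{-\ell/3})$. Set
\[
f:=f_0-\sum_ye(y)h_y,
\]
and obtain $g$ from $g_0$ in the same way. By \eqref{eq:dual}, $Qf$ and $Qg$ are supported on ports in $B^+$. The functions $f-f_0$, $g-g_0$, $Qf-\delta_s$ and $Qg-\delta_t$ are all $O(z^{R+1-\ell/3})$. So for every set $Y$ of ports that contains $s$ but not $t$,
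\[
\Omega_Y(f,g)=g_0(s)+O(z^{R+1-\ell/3}).
\]
This is nonzero, because $g_0(s)$ has degree at least $-R-1$ by \eqref{eq:green}.

For fixed $\sigma$, the number of vertices involved in these constructions is bounded. So over all configurations and all choices, only finitely many rational functions occur as values of $h_y,f,g$ or as $\Omega_Y(f,g)$. Let $\mathcal Z$ contain the real zeros and poles of the nonzero ones, and the zeros of $\det Q$ for all graphs with at most $R$ vertices.

It remains to find ports $s,t$ as above with $u(s)\neq0=u(t)$. Write ``long'' for $3w$-long. A long vertex $y$ has a port of its own component in the ball $B(x,w)$ of \eqref{eq:dual}. Otherwise take a vertex $y'\notin B(x,w)$ of that component and a large finite set $U_1$. By \eqref{eq:green}, $Q_{U_1}^{-1}\delta_{y'}$ is nonzero at $y$ and vanishes on all other components, which contradicts screening. Together with the events $\mathcal U(x,3w)$, this gives a long port within distance $5mw$ of every grid point in $B$ or its neighbours. It also shows that any two such ports are linked by a chain of such ports, with consecutive ones at graph distance at most $R$.

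The empty block contains one of these ports, and $u$ vanishes there. In the occupied block pick $y$ with $u(y)\neq0$. At $z=\zeta$ we have $u(y)=\langle\delta_y-Qh_y,u\rangle$, so $u$ is nonzero at some port within distance $w+1$ of $y$. This port is long, since otherwise its component has at most $R$ vertices and $Q(\zeta)$ is invertible on it. We find $s$ and $t$ along a chain between the two ports.
\end{proof}

Only finitely many rooted graphs occur as pendants of pockets. We enlarge $\mathcal Z$ so that, for $\zeta\notin\mathcal Z$, each of their matrices $Q_W(\zeta)$ is invertible, and \emph{distinct responses take distinct values at $\zeta$}.

\subsubsection{Certificates}
\begin{definition}
A pair $(J,J')$ of disjoint sets of ports is a \emph{certificate at $\zeta$} if the space
\[
\{v\in\R^U:\ \supp Q_U(\zeta)v\subset J,\ \ v|_{J'}=0\}
\]
is contained in $\ker Q_U(\zeta)$ and does not vanish identically at any point of $J$.
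\end{definition}

Outside the pendants of $J$, this space is defined without reference to the responses at $J$. A certificate therefore determines their values.

\begin{lem}\label{lem:certificate}
Let $\zeta\notin\mathcal Z$ and $u\in\ker Q_U(\zeta)$. Let $B_1,\dots,B_k$ be blocks as in Lemma \ref{lem:test}, at mutual lattice distance at least $7$. Let $X$ be the set of ports in $\bigcup_iB_i^+$. Then there is a certificate at $\zeta$ with $J,J'\subset X$, $\#J=k$ and $\#J'\leq2k$.
\end{lem}
\begin{proof}
Write $Q$ for $Q_U(\zeta)$. Suppose first that the restriction of $\ker Q$ to $X$ has dimension at least $k$. Choose $J\subset X$ of size $k$ such that the restriction $\ker Q\to\R^J$ is onto, and let $J':=\emptyset$. If $Qv$ is supported in $J$, then it vanishes, because it is orthogonal to $\ker Q$. So this is a certificate.

Now suppose that the dimension is less than $k$. Split $X=Y\sqcup Z$, where $Y$ is the set of ports at which $u\neq0$, and let
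\[
V_Y:=\{v:\ \supp Qv\subset Y,\ \ v|_Z=0\}.
\]
If $v\in V_Y$ and $\supp Qf\subset X$, the symmetry of $Q$ gives
\begin{equation}\label{eq:greenid}
\Omega_Y(v,f)=\langle Qv,f\rangle-\langle v,Qf\rangle=0.
\end{equation}
Under the map $v\mapsto(v|_Y,(Qv)|_Y)$, the form $\Omega_Y$ becomes the standard symplectic form on $\R^Y\times\R^Y$. The pairs $f_i,g_i$ from Lemma \ref{lem:test} are supported in disjoint cubes, so their images span a symplectic subspace of dimension $2k$. By \eqref{eq:greenid}, the image of $V_Y$ is isotropic and lies in the symplectic complement of that subspace. Its dimension is therefore at most $\#Y-k$.

It follows that $Q(V_Y)$ has codimension at least $k$ in $\R^Y$. Choose $J\subset Y$ of size $k$ with $Q(V_Y)\cap\R^J=0$. The restriction to $Z$ of the space $\{v:\supp Qv\subset J\}$ has dimension at most $2k$. Choose $J'\subset Z$ of size at most $2k$ such that, on this space, vanishing on $J'$ implies vanishing on $Z$.

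If $\supp Qv\subset J$ and $v|_{J'}=0$, then $v\in V_Y$, and so $Qv=0$. Finally, $u$ is such a function, and it is nonzero at every point of $J$.
\end{proof}

The next lemma is in the spirit of the Schwartz--Zippel argument. It treats all eigenvalues at once.

\begin{lem}\label{lem:unlikely}
Fix two disjoint sets of cells, the first of size $k\geq1$, whose neighbourhoods $T^{11}$ lie in the cube of Theorem \ref{thm:frontier}. The probability that all these cells are pockets, and that their ports form a certificate $(J,J')$ at some $\zeta\notin\mathcal Z$, is at most
\[
(k+1)\bigl(\rho\vol(G)+2k\Lambda^6\bigr)\delta^{k-1}.
\]
\end{lem}
\begin{proof}
By Proposition \ref{prop:pockets} we may assume that no two of the cells are adjacent. Condition on their being pockets, and on all points outside the cores of the switches in the first $k$ cells. Write $J=\{p_1,\dots,p_k\}$. The responses $\tau_{p_j}$ are now independent, and each takes any given value with probability at most $\delta$.

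Let $U'$ be $U$ without the pendants of $J$. The matrix $Q':=Q_{U'}$ is known, and so is the linear map
\[
F_0(z)\colon v\longmapsto\bigl((Q'v)|_{U'\setminus J},\ v|_{J'}\bigr).
\]
Let $F_i(z)$ be obtained from $F_0(z)$ by adding the rows
\[
v\longmapsto(Q'v)(p_j)-\tau_{p_j}v(p_j),\qquad1\leq j\leq i.
\]
The matrix $F_k$ contains a Schur complement of $Q_U$, so it is injective over $\K$.

Suppose that we have a certificate at $\zeta$. Eliminating the pendants, we see that $\ker F_i(\zeta)$ is the same space for all $i$, and that it does not vanish identically at any $p_j$. In particular $F_k(\zeta)$ is not injective. Let $i\in\{0,\dots,k\}$ be the least index for which the rank of $F_i(\zeta)$ is smaller than the rank of $F_i$ over $\K$. We bound the probability separately for each $i$.

Let $1\leq j<i$. Then $F_j$ and $F_0$ have the same rank over $\K$, so the row of $p_j$ vanishes on $\ker_\K F_0$. Adding the row $v\mapsto v(p_j)$ to $F_0$ raises the rank at $\zeta$, and hence over $\K$. So some $v\in\ker_\K F_0$ has $v(p_j)\neq0$, and $\tau_{p_j}=(Q'v)(p_j)/v(p_j)$ is prescribed. This has probability at most $\delta$ for each such $j$.

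Now reveal $\tau_{p_1},\dots,\tau_{p_i}$. After clearing denominators, a maximal nonzero minor of $F_i$ is a polynomial of degree at most $\#U'+2k\Lambda^6$, and $\zeta$ is one of its roots. For each root $\zeta\notin\mathcal Z$ and each $j>i$, the space $\ker F_0(\zeta)$ prescribes the number $\tau_{p_j}(\zeta)$, and hence the response $\tau_{p_j}$.

Altogether at least $k-1$ responses are prescribed. We sum over $i$ and over the roots, and take the expectation.
\end{proof}

\subsubsection{Conclusion}
Let $\sigma$ be large enough for Lemma \ref{lem:peierls} to apply to the blocks. Except with probability $e^{-N}$, every connected set of $N$ blocks containing $B_0$ then contains $k:=\lceil N/(2\cdot7^m)\rceil$ good blocks at mutual distance at least $7$. If they are frontier blocks, Lemma \ref{lem:certificate} gives a certificate.

There are at most $C^N$ connected sets. For each of them, the at most $3k$ cells of the certificate are chosen among $C\ell^mN$ cells. Since $k\geq cN$, the total number of choices is at most $(C\ell^m)^{3k}$, with $C$ independent of $\sigma$. By \eqref{eq:etadelta},
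\[
\ell^{3m}\delta=\exp\bigl(30m(m+2)C_1H-c_1H\log\sigma\bigr)\longrightarrow0\qquad\text{as }\sigma\to\infty.
\]
We now fix $\sigma$ so large that $(C\ell^m)^{3k}\delta^k\leq e^{-2N}$ for all $N$. Lemma \ref{lem:unlikely} completes the proof.\qed

\subsection{Proof of Theorem \ref{thm:molecular}}
Let $u\in\mathcal M$. Its occupied blocks form a finite connected set $\mathcal O$. Let $\mathcal K$ be the infinite component of the complement, and put $N:=\#\partial\mathcal K$. By Lemma \ref{lem:boundary}, $\partial\mathcal K$ is a connected set of frontier blocks.

Every lattice line parallel to an axis that meets $\mathcal O$ also meets $\partial\mathcal K$, on both sides. Hence $\mathcal O\cup\partial\mathcal K$ has lattice diameter at most $N$, and the Loomis--Whitney inequality gives $\#\mathcal O\leq N^{m/(m-1)}$.

Apply Theorem \ref{thm:frontier} with $G=B(0,CN)$, and sum over the $CN^m$ possible blocks $B_0$. A given value of $N$ occurs for some $u\in\mathcal M$ with probability at most $CN^{2m}e^{-N}$. Summing over $N\geq ck$ proves the first bound.

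For the second, let $c_2>0$ be small. Except with probability $Ce^{-ck^{(m-1)/m}}$, every $u\in\mathcal M$ has $\#\mathcal O\leq c_2k$. There are at most $C\cdot C^{c_2k}$ such sets $\mathcal O$. Each contains $k$ points or more with probability at most $\exp(2\rho\ell^mc_2k-k)$. For small $c_2$ the product is at most $Ce^{-k/2}$.\qed

\subsection{Proof of Theorem \ref{thm:uc}}
In our units the torus has side $L$, where $\rho L^m=n$. The graph $\Gamma_n$ is the Poisson graph conditioned to have $n$ vertices, an event of probability at least $c/\sqrt n$. Let $N:=\lceil4\log n\rceil$. By Theorem \ref{thm:frontier}, with probability at least $1-1/n$ no eigenfunction with eigenvalue outside $\mathcal E$ has a connected set of $N$ frontier blocks meeting $[0,L]^m$.

Let $u$ be such an eigenfunction, vanishing on a ball of radius $C\log n$. For large $C$ there is a connected set $\mathcal K_0$ of empty blocks which meets $[0,L]^m$ and has lattice diameter at least $N$. Suppose that a component $\mathcal O$ of the occupied blocks has the same two properties. Let $\mathcal K\supset\mathcal K_0$ be the corresponding component of the complement of $\mathcal O$.

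Then $\partial\mathcal K$ is a connected set of frontier blocks that meets every path from $\mathcal K_0$ to $\mathcal O$. In particular it meets $[0,L]^m$. So it has fewer than $N$ blocks, and it lies in a lattice cube of diameter less than $N$. But the complement of this cube is connected and meets both $\mathcal K_0$ and $\mathcal O$, a contradiction. Hence every connected piece of $\supp u$ has diameter at most $\sqrt m\,N\ell$.\qed

\section{The limit measure}\label{sec:measure}

The following lemma is known in several settings \cite{KLS,Veselic}. We recall the proof, which works for every $\alpha$.

\begin{lem}\label{lem:atoms}
For each $\lambda$, almost surely $\ker(\hat L-\lambda)\subset\ell^2(P)$ is the closed span of the molecular states with eigenvalue $\lambda$.
\end{lem}
\begin{proof}
Let $\Pi$ be the projection onto the orthogonal complement of that span in the kernel, and let $K$ be a cube. Suppose that $\psi$ is in the range of $\Pi$ and vanishes at the points of $K$ within distance $2$ of $\partial K$. Then $\psi\mathbf 1_K$ is a finitely supported element of the kernel. It is thus orthogonal to $\psi$, and so it is zero.

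Hence the rank of $\mathbf 1_K\Pi\mathbf 1_K$, and therefore its trace, is at most the number of points in this boundary layer. By stationarity the expected trace is proportional to $\vol(K)$. Letting $K$ grow gives $\Pi=0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:edge}}
\subsubsection{The upper bound for the atoms}
The measure $\mu$ has countably many atoms. By \eqref{eq:mu}, Lemma \ref{lem:atoms} and the Cauchy--Schwarz inequality, $\mu_{\mathrm{at}}((0,\varepsilon])\leq C\sqrt{\pi(\varepsilon)}$. Here $\pi(\varepsilon)$ is the probability that $[0,1]^m$ meets the support of a molecular state with eigenvalue $\lambda\in(0,\varepsilon]$.

Take such a state and restrict it to a component of $\Gamma$ on which it is nonzero at a vertex of $[0,1]^m$. Write the result as $D^{1/2}u$, and let $S:=\supp u$. Let $k$ be large. We claim that, except with probability $Ce^{-ck}$, every such $S$ satisfies
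\begin{equation}\label{eq:size}
\sum_{x\in S}\deg x\leq Ck^2\log k\qquad\text{and}\qquad\max_{x,y\in S}d_\Gamma(x,y)\leq Ck,
\end{equation}
where $d_\Gamma$ is the graph distance.

For $\alpha<\alpha_c$ this holds because the number of vertices in a component has an exponential tail \cite[Section 10.1]{Penrose}. For $\alpha>\alpha_c$, take $\varepsilon$ so small that $(0,\varepsilon]\cap\mathcal E=\emptyset$. By Theorem \ref{thm:molecular} we may assume that $S\subset B(0,k)$ and $\#S\leq k^2$. Lemma \ref{lem:chemical} then gives the second inequality.

For the first, call a vertex heavy if its unit cube contains more than $C\log k$ points, and light otherwise. For large $C$, the number $X$ of heavy vertices in a unit cube satisfies $\EE e^X\leq1+k^{-m}$. So, except with probability $Ce^{-k}$, there are at most $k$ heavy vertices in $B(0,k+1)$. Every vertex has at most $C\log k$ light neighbours. Now count the adjacent pairs $(x,y)$ with $x\in S$. At most $Ck^2\log k$ have $y$ light, at most $Ck\log k$ have $y$ heavy and $x$ light, and at most $k^2$ have both heavy. This proves \eqref{eq:size}.

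Normalize $u$ so that $\max|u|=u(x)=1$. Summing the equation $(D-A)u=\lambda Du$ over all vertices gives $\sum_yu(y)\deg y=0$. So $u(y)<0$ for some $y\in S$. The Cauchy--Schwarz inequality along a shortest path from $x$ to $y$ gives
\[
\frac1{Ck}\leq\sum_{\{v,v'\}\text{ edge}}\bigl(u(v)-u(v')\bigr)^2=\lambda\sum_vu(v)^2\deg v\leq C\varepsilon k^2\log k.
\]
This is impossible for $k=c(\varepsilon\log\frac1\varepsilon)^{-1/3}$ with $c$ small. Hence $\pi(\varepsilon)\leq Ce^{-ck}$ for this $k$.

\subsubsection{The lower bound for the atoms}
We use the classical barbell graph, which consists of two cliques of size $k$ joined by a path with $k$ vertices. Components isomorphic to it have intensity at least $e^{-Ck\log k}$ in $\Gamma$. Consider the antisymmetric function which is $\pm1$ on the cliques and linear on the path. Its Rayleigh quotient shows that the barbell has an eigenvalue $\lambda\in(0,Ck^{-3}]$. By \eqref{eq:mu} and stationarity, $\rho\,\mu(\{\lambda\})$ is at least the intensity of these components. It remains to take $k=\lceil C\varepsilon^{-1/3}\rceil$.

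\subsubsection{The continuous part}
Let $\alpha>\alpha_c$ and $K:=[-r,r]^m$. Let $\phi(x):=\max(0,1-|x|/r)$ for vertices $x$ in an infinite component, and $\phi(x):=0$ for the others. Put $\psi:=D^{1/2}\phi$. By the ergodic theorem, for large $r$ and with probability at least $\frac12$,
\[
\langle\psi,\hat L\psi\rangle\leq Cr^{m-2}\qquad\text{and}\qquad\|\psi\|^2\geq cr^m.
\]
The operator $\hat L$ has no kernel on an infinite component. So for $\varepsilon=C'r^{-2}$, with $C'$ large, Markov's inequality gives $\langle\psi,\mathbf 1_{(0,\varepsilon]}(\hat L)\psi\rangle\geq\frac12\|\psi\|^2$. Since $\psi$ is supported in $K$, the trace of $\mathbf 1_K\mathbf 1_{(0,\varepsilon]}(\hat L)\mathbf 1_K$ is then at least $\frac12$.

Taking expectations gives $\rho(2r)^m\mu((0,\varepsilon])\geq\frac14$, that is, $\mu((0,\varepsilon])\geq c\,\varepsilon^{m/2}$. By the upper bound above, the atoms account for only $o(\varepsilon^{m/2})$ of this mass.\qed

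\end{document}
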